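\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,fullpage,times,hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{asm}[lem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\tr}{\mathbf{Tr}}
\newcommand{\reg}{{\sf Regret}_T}
\newcommand{\avol}{\mathcal{A}_{\sf vol}}
\newcommand{\aada}{\mathcal{A}_{\sf adavol}}
\newcommand{\mypar}[1]{\smallskip\noindent\textbf{#1:}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Minimax Regret with Noisy Gradients and Fast Private ERM\\ on Publicly Estimated Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a convex Lipschitz function from noisy gradients, when the clean gradients lie in an approximately known subspace of dimension $k$. This problem underlies dimension independent empirical risk minimization (ERM) with differential privacy. Kairouz, Ribero, Rush and Thakurta bounded the average regret of noisy AdaGrad by $\tr(G_T)/T$, plus a noise term, plus the subspace error $\gamma$, where $G_T$ is the AdaGrad pre-conditioner. Unless the gradients decay, this is $\Omega(1/\sqrt T)$ however small the noise is. We give an algorithm with average regret
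\[
O\Big(\sqrt{\min\{k,T\}}/T+\sigma\sqrt{k/T}+\gamma\Big)
\]
for noise of variance $\sigma^2$ per coordinate, and we prove a lower bound that matches up to a constant factor. We need no decay of the gradients, no envelope for their norms and no eigenvalue condition. As a consequence, excess empirical risk $O(\sqrt{k\log(1/\delta)}/(\epsilon n)+\gamma)$ is reached with $O(k\log^2(\epsilon n))$ noisy gradients in expectation, while all iterates are $(\epsilon,\delta)$-private. The guarantee for noisy AdaGrad requires a number of iterations polynomial in $\epsilon n$.
\end{abstract}

\section{Introduction}

The standard way to train a model with differential privacy \cite{DMNS} is to add Gaussian noise to gradients. For non-smooth convex ERM on $n$ records in dimension $p$, the resulting excess risk is of order $\sqrt p/(\epsilon n)$, and this cannot be improved in general \cite{BST}. If the gradients lie in a $k$-dimensional subspace that can be estimated from public data, then $p$ can be replaced by $k$ \cite{KRRT,ZWB}. Convergence remains slow, however. For constant $k$, noisy gradient descent takes about $(\epsilon n)^2$ iterations to reach this risk.

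Kairouz, Ribero, Rush and Thakurta \cite{KRRT} proposed to speed it up by pre-conditioning. Their main theorem bounds the regret of a noisy full-matrix AdaGrad, and it improves on the rate $1/\sqrt T$ when the gradient norms decay along the trajectory. Non-smooth losses need not have such decay. For the distance to a fixed point, the gradient has norm one arbitrarily close to the optimum.

We show that low rank alone gives fast rates, and we determine the minimax regret. In the total regret, the Lipschitz constant contributes an amount that does not grow with $T$, and only the noise level is multiplied by $\sqrt T$. This suits private ERM, where the noise added to a full-batch gradient is typically much smaller than the Lipschitz constant.

\subsection{Problem Definition}\label{sec:problem}

Let $\calC\subset\R^p$ be a compact convex set of diameter at most $C$. Let $f$ be convex and $L$-Lipschitz, and let $\theta^*$ minimize $f$ over $\calC$. We write $\nabla f(\theta)$ for a fixed choice of subgradient, of norm at most $L$. In ERM, $f$ is the empirical loss $\calL(\theta;D)=\frac1n\sum_{i=1}^n\ell(\theta;d_i)$ of a data set $D$, every $\ell(\cdot;d)$ is convex and $L$-Lipschitz, and $\nabla f$ is the average of the individual subgradients. The excess risk of $\theta$ is $\Delta(\theta)=f(\theta)-f(\theta^*)$.

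\mypar{Regret with noisy gradients} In round $t$ the algorithm plays $\theta_t\in\calC$. It is then told an orthogonal projector $\Pi_t$, which is the answer of the subspace oracle, and a noise level $\sigma_t\ge0$. Both may depend on the past. Finally it observes
\[
\widetilde\nabla_t=\nabla_t+b_t,\qquad \nabla_t=\nabla f(\theta_t),
\]
where $b_t\sim\mathcal N(0,\sigma_t^2I_p)$ conditionally on everything so far. As in the main theorem of \cite{KRRT}, the loss is the same in every round and the regret is an average:
\[
\reg=\frac1T\sum_{t=1}^T\Delta(\theta_t).
\]
By convexity, $\reg$ bounds the excess risk of the average iterate.

\begin{asm}[Subspace oracle]\label{asm}
There are nonzero, possibly random, subspaces $V_1\subseteq V_2\subseteq\cdots$ with $\nabla_t\in V_t$, whose orthogonal projectors $P_t$ satisfy $\|P_t-\Pi_t\|_{op}\le\gamma$ for a constant $\gamma<1$.
\end{asm}

This covers the case where $V_t$ is the span of the gradients so far, and the case of one fixed subspace. We write $k_t=\dim V_t$. Since $\gamma<1$, this is also the rank of $\Pi_t$.

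\subsection{Our Contributions}

Let $G_t=(\sum_{s\le t}\nabla_s\nabla_s^\top)^{1/2}$. For $L=C=O(1)$ and learning rate $\eta$, Theorem 3.1 of \cite{KRRT} bounds the expected regret of noisy AdaGrad by
\begin{equation}\label{eq:krrt}
O\bigg(\frac1T\,\E\Big[\Big(\frac1\eta+\eta\Big)\tr(G_T)+\eta\sum_{t=1}^T\sigma_t^2\,\tr(G_t^{+})\Big]+\gamma\bigg).
\end{equation}
That algorithm also receives a noisy copy of $G_t$, whose noise has to be small relative to the least positive eigenvalue of $G_t$. Our algorithms use only the noisy gradients and the oracle.

\mypar{Minimax regret} Our main result removes the growth of the first term in \eqref{eq:krrt}.

\begin{thm}[Informal version of Theorems~\ref{thm:main} and~\ref{thm:lower}]
Let $L=C=1$, $\sigma_t=\sigma$ and $k_T\le k$. An algorithm that is given neither $k$ nor $\gamma$ achieves
\[
\E[\reg]=O\bigg(\min\bigg\{1,\ \frac{\sqrt{\min\{k,T\}}}{T}+\sigma\sqrt{\frac kT}+\gamma\bigg\}\bigg).
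\]
If $\sigma>0$ and $p$ is large enough, no algorithm improves on this by more than a constant factor.
\end{thm}

The formal statement allows any noise schedule, and its right-hand side is at most a constant times \eqref{eq:krrt} for every sequence of gradients. Table~\ref{tab} compares it with the best earlier bounds that we know.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Method & Bound on $T\cdot\E[\reg]$ & Comment\\
\midrule
Projected noisy gradient descent & $\sqrt T+\sigma\sqrt{kT}$ & \\
Noisy AdaGrad \cite{KRRT} & at best $\tr(G_T)+\sigma(\sum_tk_t^2)^{1/2}$ & $\tr(G_T)\ge\sqrt T$ if all $\|\nabla_t\|=1$\\
MetaGrad \cite{vEK} & $k\log T+\sigma\sqrt{kT\log T}$ & bounded gradient estimates\\
Low-regret cutting planes \cite{Gupta,Zhou} & $\sqrt k$ & exact gradients\\
This paper & $\sqrt{\min\{k,T\}}+\sigma\sqrt{kT}$ & optimal up to a constant\\
\bottomrule
\end{tabular}
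\caption{Total regret, up to constants, for $L=C=1$ and $\gamma=0$. See Section~\ref{sec:related}.}\label{tab}
\end{table}

\mypar{Private ERM in polylogarithmically many iterations} For constant $k$ and $\|\nabla_t\|=O(t^{-a})$, Corollary 4.2 of \cite{KRRT} reaches excess risk $O(\sqrt{\log(1/\delta)}/(\epsilon n)+\gamma)$ in $(\epsilon n)^{2/(1+2a)}$ iterations. We reach the same risk in $O(\log^2(\epsilon n))$ iterations, without assuming decay.

\begin{cor}[Informal version of Corollary~\ref{cor:private}]
With a public subspace oracle, there is an algorithm whose whole trajectory is $(\epsilon,\delta)$-differentially private, whose expected excess risk is $O(\sqrt{k\log(1/\delta)}/(\epsilon n)+\gamma)$, and which runs for $O(k\log^2(e+\epsilon n/k))$ iterations in expectation.
\end{cor}

\mypar{Fast rates without public data} For unconstrained problems the oracle can be replaced by a random subspace. The same bounds then hold with $k+\log n$ in place of $k$ (Theorem~\ref{thm:unconstrained}).

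\subsection{Techniques}

\paragraph{Local curvature.} A pre-conditioner built from the matrices $\nabla_t\nabla_t^\top$ acts like a sum of quadratic penalties, which can overcharge a distant optimum. We use penalties that are quadratic near the point of the query and linear far from it. To these we add log-determinants of their Hessians, whose growth pays for the gradient steps. This is Vaidya's volumetric barrier \cite{Vaidya}, used inside follow-the-regularized-leader (FTRL) as by J\'ez\'equel, Ostrovskii and Gaillard \cite{JOG}. The idea of withdrawing curvature once the iterate has moved away appears in the noiseless algorithm of Gupta et al.\ \cite{Gupta}.

\paragraph{Several scales.} A single log-determinant would cost logarithmic factors. We keep $O(\log\log T)$ of them, with geometrically decreasing weights, and send each gradient to the first one for which it is still large. The selection rule resembles that of Auer \cite{Auer}. Sakaue \cite{Sakaue} also uses geometric scales to obtain a bound free of the horizon.

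\paragraph{Rare, accurate updates.} Noise averages out of a linear term, but it accumulates in a convex penalty. Our main device is to update the two at different rates. The linear term is updated at every step. A penalty is added only with probability $1/B$, and is then built from the mean of $B$ noisy gradients at the same point. This costs one extra round per step in expectation. With the right scaling, it leaves the expected gain in curvature unchanged and divides the damage from noise by $B$. We choose $B$ inversely proportional to the weight of the scale, so that noise costs the same at every scale. Like Marsden et al.\ \cite{MOSZ}, we use the fact that a cut is harmed only by the noise in the direction of the optimum.

\subsection{Other Related Work}\label{sec:related}

With exact gradients in a known $k$-dimensional space, our problem is a special case of the cutting-plane game studied in online inverse linear optimization. Cai et al.\ \cite{Cai} obtained total regret $O(k)$. Sakaue \cite{Sakaue} obtained $O(\sqrt k)$ for inverse optimization, and Gupta et al.\ \cite{Gupta} and Zhou \cite{Zhou} obtained $O(\sqrt k)$ efficiently for the game itself. The case $\sigma=\gamma=0$ of our rate, for a known subspace, is therefore not new. For bounded unbiased gradient estimates, the second-order bound of MetaGrad \cite{vEK} and a self-bounding argument as in \cite{STBO} give the third row of Table~\ref{tab}. We improve its first term from $k\log T$ to $\sqrt k$ and remove the logarithm from its second term.

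Marsden, O'Carroll, Sidford and Zhang \cite{MOSZ} find an $\alpha$-optimal point in $\R^k$ from $\widetilde O(k\sigma^2/\alpha^2+k)$ gradients with isotropic noise. Their theorem concerns the final point rather than the regret, and both terms carry logarithmic factors. In a private algorithm, logarithms in the first term become a loss in risk. Our Corollary~\ref{cor:fast} has none there.

Cutting planes have been used for private distributed optimization in \cite{SPCZ}. If the subspace is known in advance and exact gradients may be used internally, then combining a cutting-plane solver with the localization of \cite{FKT} is another route to few iterations. Our optimizer sees only privatized gradients, a restriction studied in \cite{MN}. Other work treats private adaptive methods \cite{ADFJT}, rank-dependent risk for unconstrained problems \cite{SSTT,ABGMU,Li}, and private recovery of subspaces \cite{SS,KMMST}.

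\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_H=\sqrt{v^\top Hv}$. For a matrix, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $G^+$ is the pseudoinverse. Thus $\|G_T\|_F^2=\sum_t\|\nabla_t\|^2$. The Bregman divergence of a differentiable function $F$ is $\mathsf D_F(x',x)=F(x')-F(x)-\langle\nabla F(x),x'-x\rangle$. In our results, $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

\section{Background}

\paragraph{AdaGrad.} We use the scalar form of AdaGrad \cite{DHS,SM}. Given vectors $y_1,y_2,\dots$, it takes $\theta_{t+1}$ to be the Euclidean projection on $\calC$ of $\theta_t-Cy_t/(2\sum_{s\le t}\|y_s\|^2)^{1/2}$, with $0/0=0$. For every sequence of vectors and every $u\in\calC$ it satisfies \cite{SM}
\begin{equation}\label{eq:adagrad}
\sum_t\langle y_t,\theta_t-u\rangle\le C\Big(2\sum_t\|y_t\|^2\Big)^{1/2}.
\end{equation}
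It is known that this is no worse than the trace bound of full-matrix AdaGrad \cite{Cut}.

\paragraph{Differential Privacy.} Two data sets are neighbors if they differ by the replacement of one record. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$. We use three facts about zero-concentrated differential privacy (zCDP) \cite{BS}. Adding $\mathcal N(0,\sigma^2I)$ to a vector of $\ell_2$-sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP. The parameters add under adaptive composition and are preserved by post-processing. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differential privacy. Throughout, we assume $0<\delta\le1/2$ and $0<\epsilon\le\ln(1/\delta)$, and set
\[
\rho=\frac{\epsilon^2}{16\ln(1/\delta)},
\]
so that $\rho$-zCDP implies $(\epsilon,\delta)$-differential privacy.

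\section{Analysis of Noisy Volumetric FTRL}

We describe the algorithms for $L=C=1$. The general case follows by rescaling.

\subsection{Algorithm Description}\label{sec:alg}

The base algorithm $\avol$ has a rank parameter $k$, a learning rate $\eta$ and a horizon $T$. Let $\Lambda=\ln(e+\eta^2T)$, and let $J$ be the least positive integer with $2^J\ge\Lambda$. For each \emph{level} $j\in\{1,\dots,J\}$ put
\[
\kappa_j=2^{-j}/k,\qquad B_j=2^{j+13}.
\]
The penalty function is $\phi(z)=z\arctan z-\frac12\ln(1+z^2)$. It satisfies
\[
\phi'(z)=\arctan z,\qquad \phi''(z)=\frac1{1+z^2},\qquad 0\le\phi(z)\le\frac\pi2|z|.
\]
The state consists of an affine function $\mathsf{lin}$, initially zero, and lists $Z_1,\dots,Z_J$, initially empty. An entry of a list is a pair $(a,x)\in\R^p\times\calC$, called a \emph{cut}. Fix any $\theta_0\in\calC$. The state defines the pre-conditioners and the potential
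\begin{align}
H_j(\theta)&=I+\kappa_j\sum_{(a,x)\in Z_j}\frac{aa^\top}{1+\langle a,\theta-x\rangle^2},\nonumber\\
\Phi(\theta)&=\frac12\|\theta-\theta_0\|^2+\mathsf{lin}(\theta)+\sum_{j=1}^J\kappa_j\bigg[\sum_{(a,x)\in Z_j}\phi(\langle a,\theta-x\rangle)+\frac14\ln\det H_j(\theta)\bigg].\label{eq:potential}
\end{align}
The function $\Phi$ is smooth and $1$-strongly convex (Lemma~\ref{lem:curv}). We count gradient evaluations, and treat the minimization of $\Phi$ over $\calC$ as exact. We have not optimized the constants.

\begin{algorithm}[ht]
\caption{Noisy volumetric FTRL, $\avol(k,\eta,T)$}\label{alg}
Repeat the following \emph{block} until $T$ rounds have been played.
\begin{enumerate}
\item Let $x=\argmin_{\calC}\Phi$. Every round of the block plays $x$. Let $\Pi$ be the oracle's answer in the first of these rounds. To \emph{sample} means to play one round and return $\Pi\widetilde\nabla_t$.
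\item Sample once, and let $y$ be the projection of the result on the unit ball. Put $s_i=\|y\|_{H_i(x)^{-1}}$ for $i\le J$. Let $j$ be the least index with $s_j>2^{-j}$, or $j=J$ if there is none. Set
\[
s=\min\{s_j,2^{1-j}\},\qquad w=\min\bigg\{\eta,\ \frac{\sqrt{\kappa_j/B_j}}{32\,s}\bigg\}\qquad(w=\eta\text{ if }s=0).
\]
\item Sample again, obtaining $y'$. Add $w\langle y',\theta-x\rangle$ to $\mathsf{lin}(\theta)$.
\item With probability $1/B_j$, take $B_j$ further samples, let $\bar y$ be their mean, and append to $Z_j$ the cut
\[
(a,x),\qquad a=\frac{32\,w\sqrt{B_j}}{\kappa_j}\,\bar y .
\]
\end{enumerate}
\end{algorithm}

The final algorithm $\aada$ tunes $k$ and $\eta$ by doubling, and uses scalar AdaGrad while the accumulated gradients are small. Let $K_t$ be the least power of two that is at least the rank of $\Pi_t$, with $K_0=1$. The algorithm keeps a single copy of scalar AdaGrad, and $Q$ denotes the sum of the squared norms of the vectors given to that copy so far. At the start of a round $t$ in which no run of $\avol$ is active, it sets $K=K_{t-1}$ and acts as follows.
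\begin{itemize}
\item If $Q\le K$, it plays the current AdaGrad point and gives AdaGrad the vector $\Pi_t\widetilde\nabla_t$.
\item Otherwise it starts a fresh run of $\avol(K,\,2^{-13-m}/\sqrt K,\,T)$, where $m\ge0$ is the number of earlier runs with the same $K$. The run is aborted in the first round in which the oracle's answer has rank above $K$, or the sum of the noise variances of the run, including that round, exceeds $4^m$. The gradient from that round is discarded.
\end{itemize}
The algorithm stops after $T$ rounds in total.

\subsection{Regret Analysis}

\begin{thm}[Appendix~\ref{app:main}]\label{thm:main}
Let $\Sigma_T=\min\big\{k_T\sum_{t\le T}\sigma_t^2,\ \sum_{t\le T}k_t^2\sigma_t^2\big\}$. Under Assumption~\ref{asm}, $\aada$ satisfies
\[
\E[\reg]\le O\bigg(\frac CT\,\E\Big[\min\big\{L\sqrt{k_T},\ \|G_T\|_F\big\}+\sqrt{\Sigma_T}\Big]+\gamma LC\bigg).
\]
\end{thm}

\mypar{Comparison with noisy AdaGrad} Let $V_t$ be the range of $G_t$. By Cauchy--Schwarz, $\tr(G_T)\tr(G_t^+)\ge\tr(G_t)\tr(G_t^+)\ge k_t^2$. By the AM--GM inequality, the quantity inside the expectation in \eqref{eq:krrt} is therefore at least $2\sqrt{\Sigma_T}$. It is also at least $2\tr(G_T)\ge2\|G_T\|_F$. So, as a function of the gradients and noise levels, our bound is at most a constant times \eqref{eq:krrt} for every $\eta$. Each bound is of course evaluated on the trajectory of its own algorithm. If all gradients of $f$ have norm one, then \eqref{eq:krrt} is at least $1/\sqrt T$ on every trajectory, while our bound is $O(\sqrt k/T+\gamma)$ whenever $k_T\le k$ and $\sum_t\sigma_t^2=O(1)$.

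\smallskip
Each of the three terms is necessary in the model of Section~\ref{sec:problem}.

\begin{thm}[Appendix~\ref{app:lower}]\label{thm:lower}
Let $k,T\ge1$, $\sigma_t=\sigma>0$, $0\le\gamma<1$ and $p\ge\max\{k,\ 2+4\gamma^2L^2T/\sigma^2\}$. For every randomized algorithm there are $\calC$, $f$ and an oracle satisfying Assumption~\ref{asm} with $k_T\le k$, such that
\[
\E[\reg]\ge\Omega\bigg(C\min\bigg\{L,\ \frac{L\sqrt{\min\{k,T\}}}T+\sigma\sqrt{\frac kT}+\gamma L\bigg\}\bigg).
\]
\end{thm}

Since $\|G_T\|_F\le L\sqrt T$ and $\reg\le LC$, Theorem~\ref{thm:main} matches this bound.

All of our upper bounds come from one lemma about the base algorithm. Call a round \emph{saturated} if its block has $w=\eta$.

\begin{lem}[Appendix~\ref{app:main}]\label{lem:master}
Let $L=C=1$ and let Assumption~\ref{asm} hold. Stop $\avol(k,\eta,T)$ after $\tau\le T$ rounds, where the event $\{\tau\ge t\}$ is determined before $b_t$ is drawn, and $k_t\le k$ for all $t\le\tau$. Let $\calS$ be the set of saturated rounds $t\le\tau$, and let
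\[
\Gamma=1+\eta^2k\,\E\sum_{t\le\tau}\sigma_t^2+(\eta\gamma+\eta^2\gamma^2)\,\E\tau .
\]
Then
\[
\E\sum_{t\in\calS}\Delta(\theta_t)\le O(\Gamma/\eta),\qquad \E\big[\tau-|\calS|\big]\le O(k\Lambda^2\Gamma).
\]
If $\eta\le2^{-13}/\sqrt k$, then every round is saturated.
\end{lem}

A small learning rate gives Theorem~\ref{thm:main}. A large one gives a final point that is much better than the average of all iterates, because the algorithm knows which rounds to leave out.

\begin{cor}\label{cor:fast}
There is an absolute constant $c_0\ge1$ for which the following holds. Suppose that Assumption~\ref{asm} holds, $k_T\le k$ and $\sigma_t\le\sigma$. Let $\alpha>0$ satisfy $\alpha\ge\gamma$, and let
\[
T\ge\max\bigg\{\frac{k\sigma^2}{\alpha^2L^2},\ c_0\,k\ln^2\Big(e+\frac1{\alpha^2k}\Big)\bigg\}.
\]
Run $\avol(k,1/(\alpha T),T)$, and say that it \emph{succeeds} if $|\calS|\ge T/2$. It succeeds with probability at least $3/4$, and the mean $\bar\theta$ of the saturated iterates satisfies $\E[\Delta(\bar\theta)\mathbf 1\{\text{success}\}]\le O(\alpha LC)$.
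\end{cor}

\begin{proof}
Rescale to $L=C=1$ and apply Lemma~\ref{lem:master} with $\tau=T$. We have $\Gamma\le4$ and $\eta^2T\le1/(\alpha^2k)$. For large $c_0$ the lemma gives $\E[T-|\calS|]\le T/8$, and Markov's inequality gives the success probability. On success, convexity gives $\Delta(\bar\theta)\le\frac2T\sum_{t\in\calS}\Delta(\theta_t)$. The right side is nonnegative and has expectation $O(1/(\eta T))=O(\alpha)$.
\end{proof}

\subsection{Proof Sketch}

We compare $\min_\calC\Phi$ with $\Phi(\theta^*)$. Apart from noise terms, Step 3 lowers the minimum by at most $4w^2s^2$. A cut raises it by at least $8B_jw^2s^2$ and occurs with probability $1/B_j$. So the minimum rises on average.

At $\theta^*$, Step 3 contributes $-wr$ on average, where $r=\langle\Pi\nabla f(x),x-\theta^*\rangle\ge\Delta(x)-\gamma$. A penalty has slope $O(w\sqrt{B_j})$ in $r$, so on average it gives back only $O(w|r|/\sqrt{B_j})$. Its noise costs $O(w^2\sigma^2/(\kappa_jB_j))=O(w^2k\sigma^2)$ on average, whatever the level. Finally, the log-determinant of level $j<J$ costs $O(j2^{-j})$ and that of level $J$ costs $O(\Lambda2^{-J})$, plus terms that are absorbed elsewhere. These costs sum to a constant.

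\section{Private Pre-conditioned Descent for ERM}

We call the oracle \emph{public} if its answers are computed from public data and from the iterates played so far. The private data then enter only through the vectors $\widetilde\nabla_t$, and the pre-conditioners use no privacy budget.

\begin{cor}[Appendix~\ref{app:private}]\label{cor:private}
Let $f=\calL(\cdot;D)$ and let the oracle be public. The following algorithms are $(\epsilon,\delta)$-differentially private, even if all iterates and noisy gradients are released. Their other guarantees hold under Assumption~\ref{asm} with $k_t\le k$ for all $t$.
\begin{enumerate}
\item[(a)] For every $T$, $\aada$ with $\sigma_t^2=2L^2T/(\rho n^2)$ satisfies
\[
\E[\reg]\le O\bigg(LC\Big(\frac{\sqrt k}T+\frac{\sqrt{k\log(1/\delta)}}{\epsilon n}+\gamma\Big)\bigg).
\]
\item[(b)] Given $k$ and $\gamma$, a restarted version of $\avol$ uses $O(k\log^2(e+\epsilon n/k))$ rounds in expectation and outputs $\theta_{\sf priv}\in\calC$ with
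\[
\E[\Delta(\theta_{\sf priv})]\le O\bigg(LC\Big(\frac{\sqrt{k\log(1/\delta)}}{\epsilon n}+\gamma\Big)\bigg).
\]
\end{enumerate}
\end{cor}

The noise is calibrated to the worst-case sensitivity $2L/n$, so no envelope of the gradient norms has to be estimated. For $\gamma=0$, the risk in (b) is the usual rate of private ERM in dimension $k$. For $\epsilon=O(1)$ and $\delta=o(1/n)$, it is within a factor $\sqrt{\log(1/\delta)}$ of the lower bound $\Omega(LC\min\{1,\sqrt k/(\epsilon n)\})$ of \cite{BST}.

\section{Interlude: Unconstrained ERM without an Oracle}

Kairouz et al.\ \cite[Theorem 5.1]{KRRT} show that unconstrained noisy gradient descent attains a rank-dependent risk without an oracle, in $(\epsilon n)^2$ iterations. They ask whether private AdaGrad can also do without the oracle. For our pre-conditioned method a random embedding suffices. Such embeddings were used for generalized linear models in \cite{ABGMU}. Here we assume low rank only for the gradients of the average loss.

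\begin{thm}[Appendix~\ref{app:unconstrained}]\label{thm:unconstrained}
Let the losses be convex and $L$-Lipschitz on $\R^p$. Given $k$, $R$ and $\beta\in(0,1)$, put $m=\lceil16(k+1)+32\ln(2n/\beta)\rceil$. There is an $(\epsilon,\delta)$-differentially private algorithm with the following guarantee. Suppose that all gradients of $\calL(\cdot;D)$ lie in an unknown subspace of dimension at most $k$, with projector $M$, and that $\calL(\cdot;D)$ has a minimizer $\theta^*$ over $\R^p$ with $\|\theta^*\|_M\le R$. Then, with probability at least $1-\beta$ over an initial random matrix, the algorithm uses $O(m\log^2(e+\epsilon n/m))$ rounds in expectation and
\[
\E[\calL(\theta_{\sf priv};D)]-\calL(\theta^*;D)\le O\bigg(\frac{LR\sqrt{m\log(1/\delta)}}{\epsilon n}\bigg).
\]
Both expectations are over the remaining randomness.
\end{thm}

\section{Discussion}

For a fixed convex loss with low-rank gradients, non-smoothness costs $O(LC\sqrt k)$ in total. The rest of the regret is the price of the noise and of the oracle's error, and both are already present for linear losses. It is essential that the loss is fixed, since arbitrary changing losses force total regret $\Omega(\sqrt T)$ even in one dimension.

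Our regret bound is tight, but we do not know whether the number of rounds in Corollary~\ref{cor:fast} is. With exact gradients and high accuracy, the query complexity is of order $k\log(1/\alpha)$ \cite{BGP}, whereas our second term has a squared logarithm. We have also not tried to make the rounds cheap. It would be useful to replace the minimization of $\Phi$ by an update of quadratic cost, as \cite{Zhou} achieves without noise.

\begin{thebibliography}{99}\small
\bibitem{ABGMU} R. Arora, R. Bassily, C. Guzm\'an, M. Menart and E. Ullah. Differentially private generalized linear models revisited. arXiv:2205.03014, 2022.
\bibitem{ADFJT} H. Asi, J. Duchi, A. Fallah, O. Javidbakht and K. Talwar. Private adaptive gradient methods for convex optimization. ICML, 2021.
\bibitem{Auer} P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
\bibitem{BST} R. Bassily, A. Smith and A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. FOCS, 2014.
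\bibitem{BGP} G. Braun, C. Guzm\'an and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. IEEE Trans. Inform. Theory, 2017.
\bibitem{BS} M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.
\bibitem{Cai} Y. Cai, A. Gupta, V. Gupta, G. Guruganesh, Y. Jiang, C. Liaw, A. Mehta, R. Paes Leme, G. Velegkas and D. Wang. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.
\bibitem{Cut} A. Cutkosky. Better full-matrix regret via parameter-free online learning. NeurIPS, 2020.
\bibitem{DS} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, vol.~1, 2001.
\bibitem{DHS} J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.
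\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem{vEK} T. van Erven and W. Koolen. MetaGrad: Multiple learning rates in online learning. NeurIPS, 2016.
\bibitem{FKT} V. Feldman, T. Koren and K. Talwar. Private stochastic convex optimization: Optimal rates in linear time. STOC, 2020.
\bibitem{Gupta} A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme and D. Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.
\bibitem{JOG} R. J\'ez\'equel, D. Ostrovskii and P. Gaillard. Efficient and near-optimal online portfolio selection. arXiv:2209.13932, 2022.
\bibitem{KRRT} P. Kairouz, M. Ribero, K. Rush and A. Thakurta. Fast dimension independent private AdaGrad on publicly estimated subspaces. arXiv:2008.06570, 2020.
\bibitem{KMMST} H. Kaplan, Y. Mansour, S. Moran, U. Stemmer and N. Tur. On differentially private linear algebra. arXiv:2411.03087, 2024.
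\bibitem{Li} X. Li, D. Liu, T. Hashimoto, H. Inan, J. Kulkarni, Y. T. Lee and A. Thakurta. When does differentially private learning not suffer in high dimensions? arXiv:2207.00160, 2022.
\bibitem{MOSZ} A. Marsden, L. O'Carroll, A. Sidford and C. Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745, 2025.
\bibitem{MN} M. Menart and A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999, 2025.
\bibitem{Sakaue} S. Sakaue. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978, 2026.
\bibitem{STBO} S. Sakaue, T. Tsuchiya, H. Bao and T. Oki. Online inverse linear optimization: Efficient logarithmic-regret algorithm, robustness to suboptimality, and lower bound. NeurIPS, 2025.
\bibitem{SPCZ} S. Salgia, N. Pavlovic, Y. Chi and Q. Zhao. Characterizing the accuracy-communication-privacy trade-off in distributed stochastic convex optimization. AISTATS, 2025.
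\bibitem{SS} V. Singhal and T. Steinke. Privately learning subspaces. arXiv:2106.00001, 2021.
\bibitem{SSTT} S. Song, T. Steinke, O. Thakkar and A. Thakurta. Evading curse of dimensionality in unconstrained private GLMs via private gradient descent. arXiv:2006.06783, 2020.
\bibitem{SM} M. Streeter and H. B. McMahan. Less regret via online conditioning. arXiv:1002.4862, 2010.
\bibitem{Vaidya} P. Vaidya. A new algorithm for minimizing convex functions over convex sets. Mathematical Programming, 1996.
\bibitem{ZWB} Y. Zhou, Z. S. Wu and A. Banerjee. Bypassing the ambient dimension: Private SGD with gradient subspace identification. ICLR, 2021.
\bibitem{Zhou} Z. Zhou. Online inverse linear optimization with optimal regret rates and quadratic overhead per round. arXiv:2612.23967, 2026.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Throughout this appendix $L=C=1$. Sections~\ref{app:prelim}--\ref{app:together} prove Lemma~\ref{lem:master}, and Section~\ref{app:doubling} deduces the theorem.

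\subsection{Preliminaries}\label{app:prelim}

We use two deterministic lemmas, which are proved in Appendix~\ref{app:structural}.

\begin{lem}\label{lem:curv}
In every state, $\Phi$ is $1$-strongly convex. Moreover, let $x,x'\in\R^p$, let $j$ be any level, and put $\nu=\|x'-x\|_{H_j(x)}$. Then
\[
\mathsf D_\Phi(x',x)\ge\frac14\|x'-x\|^2+\frac18\min\{\nu^2,\sqrt{\kappa_j}\,\nu\}.
\]
If $\nu\le\sqrt{\kappa_j}/2$, then also $H_j(x')\preceq4H_j(x)$.
\end{lem}

\begin{lem}\label{lem:step}
Let $\Phi$ and $\Phi^+$ be the potentials before and after a block. Let $\chi=1$ if the block adds a cut, and $\chi=0$ otherwise. Then
\[
\min_\calC\Phi^+-\min_\calC\Phi\ \ge\ X_1:=-4w^2s^2-2w^2\|y'-y\|^2+\chi B_jw^2\big(8s^2-16\|\bar y-y\|^2\big).
\]
\end{lem}

We may assume $\Gamma<\infty$. Consider the blocks whose first round is at most $\tau$. There are at most $\tau$ of them, and $\sum_{\rm bl}$ denotes a sum over them. For the analysis, complete the last block with fictitious rounds $t>\tau$ in which $\sigma_t=0$ and $b_t=0$. Because $\{\tau\ge t\}$ is determined before $b_t$ is drawn, each $b_t$ is still conditionally $\mathcal N(0,\sigma_t^2I)$. For the same reason, whether a block is counted is known before its first noise vector is drawn. We may therefore take conditional expectations block by block.

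Fix a block, and put
\[
g=\Pi\nabla f(x),\qquad r=\langle g,x-\theta^*\rangle,\qquad v=k\sum_{t\text{ in the block}}\sigma_t^2 .
\]
We have $\|g\|\le1$. Assumption~\ref{asm} gives $\|g-\nabla f(x)\|\le\gamma$, so by convexity
\begin{equation}\label{eq:bias}
r\ge\Delta(x)-\gamma .
\end{equation}
Let $\E'$ be the expectation conditional on everything up to the end of Step 2. Under $\E'$ the quantities $x,g,y,j,s,w$ are fixed, and $\E'\chi=1/B_j$. Put $U=\|y-g\|^2+\E'v$.

Each sample equals $g+\Pi b_t$. The errors $\Pi b_t$ are martingale differences. Their conditional second moment is at most $k\sigma_t^2$ in norm, and at most $\sigma_t^2$ in any unit direction. Projection on the unit ball does not increase the distance to $g$. Hence
\begin{equation}\label{eq:U}
\E\sum\nolimits_{\rm bl}U\le2k\,\E\sum_{t\le\tau}\sigma_t^2 .
\end{equation}
Set $\bar y=g$ if $\chi=0$, and let $\xi=\bar y-g$. Orthogonality of martingale differences and $\|x-\theta^*\|\le1$ give
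\begin{equation}\label{eq:xi}
\E'[\chi\xi]=0,\qquad \E'[\chi\|\xi\|^2]\le\frac{\E'v}{B_j^2},\qquad \E'[\chi\langle\xi,x-\theta^*\rangle^2]\le\frac{\E'v}{kB_j^2}.
\end{equation}
Expanding the squares around $g$, we obtain
\begin{equation}\label{eq:moments}
\E'\|y'-y\|^2\le U,\qquad \E'[\chi B_j\|\bar y-y\|^2]\le U,\qquad \E'[\chi B_j\|\bar y\|^2]\le1+U .
\end{equation}

Initially $\min_\calC\Phi=0$, and at the end $\min_\calC\Phi\le\Phi(\theta^*)$. Lemma~\ref{lem:step} and \eqref{eq:potential} therefore give
\begin{equation}\label{eq:three}
\sum\nolimits_{\rm bl}X_1\le\frac12+\sum\nolimits_{\rm bl}X_2+\sum_{j=1}^J\frac{\kappa_j}4\ln\det H_j(\theta^*),
\end{equation}
where $H_j$ refers to the final state and
\[
X_2:=w\langle y',\theta^*-x\rangle+\chi\kappa_j\phi(\langle a,\theta^*-x\rangle).
\]
We estimate the three sums in turn.

\subsection{First term: the growth of the minimum}

By \eqref{eq:moments}, $\E'[\chi B_j]=1$ and $w\le\eta$,
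\begin{equation}\label{eq:first}
\E'X_1\ge4w^2s^2-18\eta^2U .
\end{equation}

\subsection{Second term: the losses at the optimum}

Write $c=32w\sqrt{B_j}/\kappa_j$, so that $\langle a,\theta^*-x\rangle=-cr+c\langle\xi,\theta^*-x\rangle$. Since $\phi''\le1$,
\[
\phi(\langle a,\theta^*-x\rangle)\le\frac\pi2c|r|+c\,\phi'(-cr)\langle\xi,\theta^*-x\rangle+\frac{c^2}2\langle\xi,\theta^*-x\rangle^2 .
\]
Multiply by $\chi\kappa_j$ and use \eqref{eq:xi}. Together with $\E'y'=g$, this gives
\[
\E'X_2\le-wr+\frac{16\pi}{\sqrt{B_j}}\,w|r|+\frac{512\,w^2}{k\kappa_jB_j}\,U\le-w\Big(r-\frac{|r|}2\Big)+\eta^2U,
\]
because $B_j\ge2^{14}$ and $k\kappa_jB_j=2^{13}$. The function $r\mapsto r-|r|/2$ is increasing, so \eqref{eq:bias} implies $r-|r|/2\ge\Delta(x)/2-3\gamma/2$. Thus
\begin{equation}\label{eq:second}
\E'X_2\le-\frac12w\Delta(x)+\frac32\eta\gamma+\eta^2U .
\end{equation}

\subsection{Third term: the log-determinants}

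Fix a level $j$ and let $W=\kappa_j\sum_{(a,x)\in Z_j}aa^\top$, so that $H_j(\theta^*)\preceq I+W$. Each vector $a$ lies in the range of $\Pi_t$ for some $t\le\tau$. Since $(I-P_\tau)P_t=0$,
\[
\|(I-P_\tau)a\|=\|(I-P_\tau)(\Pi_t-P_t)a\|\le\gamma\|a\| .
\]
The rank of $P_\tau$ is at most $k$. By Ky Fan's maximum principle, the eigenvalues of $W$ beyond the $k$ largest sum to at most $\tr((I-P_\tau)W)\le\gamma^2\tr(W)$. For these eigenvalues we use $\ln(1+\mu)\le\mu$. For the $k$ largest we use $\ln(1+\mu)\le\ln(1/\lambda)+\lambda\mu$, which holds for all $\lambda\in(0,1]$. Hence
\[
\ln\det H_j(\theta^*)\le k\ln(1/\lambda)+(\lambda+\gamma^2)\tr(W).
\]
Choose $\lambda=\lambda_j$, where $\lambda_j=4^{-j}/256$ for $j<J$ and $\lambda_J=e^{-\Lambda}/256$. Since $2^J\ge\Lambda$, we have $\sum_j2^{-j}\ln(1/\lambda_j)=O(1)$. Also $\kappa_j^2\|a\|^2=1024w^2B_j\|\bar y\|^2$ for each cut. Therefore
\begin{equation}\label{eq:logdet}
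\sum_{j=1}^J\frac{\kappa_j}4\ln\det H_j(\theta^*)\le O(1)+\sum\nolimits_{\rm bl}X_3,\qquad X_3:=256(\lambda_j+\gamma^2)w^2\chi B_j\|\bar y\|^2 .
\end{equation}
A block of level $j<J$ has $s>2^{-j}$, and so $256\lambda_jw^2\le w^2s^2$. A block of level $J$ has $256\lambda_Jw^2\le\eta^2/(e+\eta^2T)\le1/T$. In both cases $256(\lambda_j+\gamma^2)\le257$. By \eqref{eq:moments},
\begin{equation}\label{eq:third}
\E'X_3\le w^2s^2+\frac1T+256\eta^2\gamma^2+257\eta^2U .
\end{equation}

\subsection{Combining the estimates}\label{app:together}

Take expectations in \eqref{eq:three}, and use \eqref{eq:U} and \eqref{eq:first}--\eqref{eq:third}. Since there are at most $\tau\le T$ blocks,
\begin{equation}\label{eq:key}
\E\sum\nolimits_{\rm bl}\Big(\frac12w\Delta(x)+3w^2s^2\Big)\le O(\Gamma).
\end{equation}
A completed block has $2+\chi B_j$ rounds, and $\E'[2+\chi B_j]=3$. As $\Delta\ge0$, it follows that
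\[
\E\sum_{t\in\calS}\Delta(\theta_t)\le3\,\E\sum\nolimits_{\rm bl}\mathbf 1\{w=\eta\}\Delta(x)\le O(\Gamma/\eta).
\]
Since $2^J\le2\Lambda$, a block with $w<\eta$ has
\[
w^2s^2=\frac{\kappa_j}{1024B_j}=\frac{2^{-23}4^{-j}}k\ge\frac{2^{-25}}{k\Lambda^2}.
\]
So \eqref{eq:key} also gives $\E[\tau-|\calS|]\le3\,\E\sum_{\rm bl}\mathbf 1\{w<\eta\}\le O(k\Lambda^2\Gamma)$. Finally, $s\le2^{1-j}$ implies $\sqrt{\kappa_j/B_j}/(32s)\ge2^{-12.5}/\sqrt k$. Thus $w=\eta$ in every block when $\eta\le2^{-13}/\sqrt k$. This proves Lemma~\ref{lem:master}. \qed

\subsection{Adapting to the rank and the noise}\label{app:doubling}

We now prove Theorem~\ref{thm:main}. We may assume $\E\sqrt{\Sigma_T}<\infty$. Let $Q_T$ be the final value of $Q$.

\mypar{Rounds played by AdaGrad} Whether round $t$ is of this kind is known before $b_t$ is drawn. As in \eqref{eq:bias}, the conditional mean of $\langle\Pi_t\widetilde\nabla_t,\theta_t-\theta^*\rangle$ is at least $\Delta(\theta_t)-\gamma$. By \eqref{eq:adagrad}, these rounds contribute at most $\E\sqrt{2Q_T}+\gamma T$ to $\E\sum_t\Delta(\theta_t)$.

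\mypar{Rounds played by $\avol$} Condition on the history at the start of the run with parameters $(K,m)$. Let $\tau$ be its number of rounds, not counting a round in which it is aborted. The decision to abort uses only $\Pi_t$ and $\sigma_t$, so Lemma~\ref{lem:master} applies. All $\tau$ rounds are saturated, and their variances sum to at most $4^m$. Hence $\Gamma\le2+2\eta\gamma\,\E\tau$. The aborted round costs at most $1$. So the run contributes $O(2^m\sqrt K+\gamma\,\E\tau)$ in conditional expectation. The lengths of all runs sum to at most $T$, and it remains to bound the sum of $2^m\sqrt K$ over the runs that start.

Let $S_K=\sum_{t:K_t=K}\sigma_t^2$. Suppose that run $(K,m)$ starts and $m\ge1$. Since $K_t$ is nondecreasing, all rounds of run $(K,m-1)$ have $K_t=K$. That run was therefore aborted because of its variance, and $4^{m-1}<S_K$. So for a given $K$, the sum of $2^m$ over the runs that start is at most $2+4\sqrt{S_K}$. Every $K$ that is used is a power of two with $K<Q_T$ and $K\le K_T$. Therefore
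\[
\sum_{\text{runs}}2^m\sqrt K\le O(\sqrt{Q_T})+4\sum_{K\le K_T}\sqrt{KS_K},
\]
where $K$ ranges over powers of two. By Cauchy--Schwarz and $K_t\le2k_t$, the square of the last sum is at most each of
\[
\Big(\sum_{K\le K_T}K\Big)\sum_KS_K\le4k_T\sum_t\sigma_t^2
\qquad\text{and}\qquad
\Big(\sum_K\frac1K\Big)\sum_KK^2S_K\le8\sum_tk_t^2\sigma_t^2 .
\]
We have shown that
\begin{equation}\label{eq:almost}
\E\sum_{t\le T}\Delta(\theta_t)\le O\big(\E\sqrt{Q_T}+\E\sqrt{\Sigma_T}+\gamma T\big).
\end{equation}

\mypar{The size of $Q_T$} Let $Y=\sum_t\|\Pi_tb_t\|^2$. The triangle inequality gives $\sqrt{Q_T}\le\|G_T\|_F+\sqrt Y$. Before the last AdaGrad round we have $Q\le K_T$, so also $\sqrt{Q_T}\le\sqrt{K_T}+1+\sqrt Y$. Thus
\[
\sqrt{Q_T}\le3\min\{\sqrt{k_T},\|G_T\|_F\}+\sqrt Y .
\]
Let $A_t=\sum_{i\le t}k_i\sigma_i^2$. This is known before $b_t$ is drawn, and $A_T\le\Sigma_T$. With the convention $0/0=0$, the AM--GM inequality and $A_t\le A_T$ give $2\sqrt Y\le\sqrt{A_T}+\sum_t\|\Pi_tb_t\|^2/\sqrt{A_t}$. Hence
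\[
2\,\E\sqrt Y\le\E\sqrt{A_T}+\E\sum_t\frac{A_t-A_{t-1}}{\sqrt{A_t}}\le3\,\E\sqrt{A_T}\le3\,\E\sqrt{\Sigma_T}.
\]
Substituting in \eqref{eq:almost} and dividing by $T$ proves Theorem~\ref{thm:main}. \qed

\section{Proofs of the Structural Lemmas and the Remaining Results}\label{app:structural}

Let $\omega(z)=-\ln(1+z^2)$. We will use twice that
\begin{equation}\label{eq:omega}
\omega''(z)=-\frac{2(1-z^2)}{(1+z^2)^2}\ge-2\phi''(z).
\end{equation}

\subsection{Lemma~\ref{lem:curv}}

\begin{proof}
Fix a level $j$ with cuts $(a_i,x_i)$, and write $z_i=\langle a_i,x-x_i\rangle$ and $z_i'=\langle a_i,x'-x_i\rangle$. Consider
\[
F(\zeta)=\ln\det\Big(I+\kappa_j\sum_ie^{\zeta_i}a_ia_i^\top\Big).
\]
By the Cauchy--Binet formula, the determinant is a nonnegative combination of exponentials of linear functions of $\zeta$. So $F$ is convex. At the point $\zeta_i=\omega(z_i)$ it equals $\ln\det H_j(x)$, and its partial derivatives there are $\pi_i=\kappa_je^{\zeta_i}a_i^\top H_j(x)^{-1}a_i$. These lie in $[0,1]$, because $\kappa_je^{\zeta_i}a_ia_i^\top\preceq H_j(x)$. Convexity of $F$, the chain rule and \eqref{eq:omega} give
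\[
\mathsf D_{\ln\det H_j}(x',x)\ge\sum_i\pi_i\mathsf D_\omega(z_i',z_i)\ge-2\sum_i\mathsf D_\phi(z_i',z_i).
\]
The term of level $j$ in \eqref{eq:potential} therefore has Bregman divergence at least $\frac{\kappa_j}2\sum_i\mathsf D_\phi(z_i',z_i)\ge0$. This holds for every level, so $\Phi$ is $1$-strongly convex. Keeping only level $j$, we get
\begin{equation}\label{eq:breg}
\mathsf D_\Phi(x',x)\ge\frac12\|x'-x\|^2+\frac{\kappa_j}2\sum_i\mathsf D_\phi(z_i',z_i).
\end{equation}

Put $q_i=|z_i'-z_i|/\sqrt{1+z_i^2}$. Then $\nu^2=\|x'-x\|^2+\kappa_j\sum_iq_i^2$, and in particular $q_i\le\nu/\sqrt{\kappa_j}$. The function $z\mapsto\sqrt{1+z^2}$ is $1$-Lipschitz, so Taylor's formula gives
\[
\mathsf D_\phi(z_i',z_i)\ge\int_0^1\frac{(1-t)q_i^2}{(1+tq_i)^2}\,dt=q_i-\ln(1+q_i)\ge\frac{q_i^2}{2(1+q_i)}\ge\frac{q_i^2}{2(1+\nu/\sqrt{\kappa_j})}.
\]
With \eqref{eq:breg}, this yields
\[
\mathsf D_\Phi(x',x)\ge\frac14\|x'-x\|^2+\frac{\nu^2}{4(1+\nu/\sqrt{\kappa_j})},
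\]
which implies the stated inequality. If $\nu\le\sqrt{\kappa_j}/2$, then every $q_i\le1/2$. The Lipschitz property gives $1+z_i'^2\ge(1+z_i^2)/4$, and so $H_j(x')\preceq4H_j(x)$.
\end{proof}

\subsection{Lemma~\ref{lem:step}}

\begin{proof}
All matrices $H_i$ refer to the state before the block. Fix $x'\in\calC$, and put $h=x'-x$ and $\mathsf D=\mathsf D_\Phi(x',x)$. Since $x$ minimizes $\Phi$ over $\calC$, we have $\Phi(x')-\Phi(x)\ge\mathsf D$. Therefore
\begin{equation}\label{eq:split}
\Phi^+(x')-\Phi(x)\ge\Big(\frac{\mathsf D}2+w\langle y',h\rangle\Big)+\chi\Big(\frac{\mathsf D}2+E\Big),
\end{equation}
where $E$ is the change of the potential at $x'$ caused by the new cut.

\mypar{The linear term} There is a level $i\le j$ with $s_i\le s$. Indeed, if $s=s_j$ we take $i=j$. Otherwise $s_j>2^{1-j}$. Since $s_1\le\|y\|\le1$, this forces $j>1$, and the minimality of $j$ gives $s_{j-1}\le2^{1-j}=s$.

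For this level put $\nu=\|h\|_{H_i(x)}$. Then $\langle y',h\rangle\ge-s\nu-\|y'-y\|\,\|h\|$, and Lemma~\ref{lem:curv} gives
\[
\frac{\mathsf D}2+w\langle y',h\rangle\ge\Big(\frac{\|h\|^2}8-w\|y'-y\|\,\|h\|\Big)+\Big(\frac{\min\{\nu^2,\sqrt{\kappa_i}\,\nu\}}{16}-ws\nu\Big).
\]
The first bracket is at least $-2w^2\|y'-y\|^2$. The second is at least $-4w^2s^2$, because $\nu^2/16-ws\nu\ge-4w^2s^2$ and $ws\le\sqrt{\kappa_j}/32\le\sqrt{\kappa_i}/16$.

\mypar{The cut} Suppose $\chi=1$. Put $z=\langle a,h\rangle$, $A=\kappa_j\|a\|^2_{H_j(x)^{-1}}$ and $A'=\kappa_j\|a\|^2_{H_j(x')^{-1}}$. By the matrix determinant lemma,
\[
\frac E{\kappa_j}=\phi(z)+\frac14\ln\Big(1+\frac{A'}{1+z^2}\Big)\ge\phi(z)+\frac{\omega(z)}4+\frac14\ln(1+A')\ge\frac14\ln(1+A').
\]
The last step holds because $\phi+\omega/4$ is convex by \eqref{eq:omega}, and it vanishes at $0$ together with its derivative.

Now put $\nu=\|h\|_{H_j(x)}$. If $\nu\ge\sqrt{\kappa_j}/2$, Lemma~\ref{lem:curv} gives $\mathsf D/2\ge\kappa_j/64$. Otherwise it gives $A'\ge A/4$, and then $E\ge\frac{\kappa_j}4\ln(5/4)\min\{1,A\}$. As $\mathsf D$ and $E$ are nonnegative, in both cases
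\[
\frac{\mathsf D}2+E\ge\frac1{64}\min\{\kappa_j,\kappa_jA\}.
\]
The definitions of $w$ and $a$ give $\kappa_j\ge1024B_jw^2s^2$ and $\kappa_jA=1024B_jw^2\|\bar y\|^2_{H_j(x)^{-1}}$. Since $H_j(x)\succeq I$, we also have $s^2\le s_j^2\le2\|\bar y\|^2_{H_j(x)^{-1}}+2\|\bar y-y\|^2$. Hence
\[
\frac{\mathsf D}2+E\ge16B_jw^2\min\big\{s^2,\|\bar y\|^2_{H_j(x)^{-1}}\big\}\ge B_jw^2\big(8s^2-16\|\bar y-y\|^2\big).
\]
Substitute both estimates in \eqref{eq:split} and minimize over $x'$.
\end{proof}

\subsection{Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
By rescaling, take $L=1$ and $C=2$. It suffices to give one family of instances for each of the three terms. The first is a standard sign-guessing construction in the style of \cite{BGP}, and the other two use Assouad's method. In each family $\calC=[-1/\sqrt m,1/\sqrt m]^m\times\{0\}^{p-m}$ for some $m$, and $v$ is uniform in $\{\pm1\}^m$. We write $\theta(i)$ for the $i$-th coordinate of $\theta$.

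\mypar{First term} Let $m=\min\{k,T\}$, and let $\Pi_t=P_t$ project on the first $m$ coordinates. Let $f(\theta)=\max_{i\le m}v_i\theta(i)$, whose minimum over $\calC$ is $-1/\sqrt m$. To choose a subgradient, inspect the coordinates in order of decreasing $|\theta(i)|$, with ties broken by index. Stop at the first $i$ with $v_i\theta(i)\ge0$ and return $v_ie_i$. This index attains the maximum. If there is no such index, return $v_ie_i$ for the least maximizing $i$.

The feedback depends on $v$ only through the inspected signs. Given these and the history, the other signs are independent and uniform. Each newly inspected sign stops the scan with probability at least $1/2$, so at most $2t$ distinct signs are inspected in $t$ rounds in expectation. We can have $f(\theta_t)<0$ only if all $m$ signs have been inspected by the end of round $t$. For $t\le m/4$, this has probability at most $1/2$. Also $\Pr[f(\theta_1)<0]\le1/2$ for every $m$. So at least $\max\{1,\lfloor m/4\rfloor\}\ge m/8$ rounds have $\E\Delta(\theta_t)\ge1/(2\sqrt m)$, and $\E[\reg]\ge\sqrt m/(16T)$.

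\mypar{Second and third terms} Let $f(\theta)=\frac\beta{\sqrt m}\sum_{i\le m}v_i\theta(i)$ with $0\le\beta\le\frac\sigma2\sqrt{m/T}$, and let the oracle be independent of $v$. The minimum of $f$ is $-\beta$. Flipping one sign changes the law of the observations by Kullback--Leibler divergence at most $2T\beta^2/(m\sigma^2)\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Hence $\E[v_i\theta_t(i)]\ge-1/(2\sqrt m)$ for all $i$ and $t$, and so $\E[\reg]\ge\beta/2$.

For the second term, take $m=k$ and $\beta=\min\{1,\frac\sigma2\sqrt{k/T}\}$, and let $\Pi_t=P_t$ project on the first $k$ coordinates.

For the third term, take $m=p-1$ and $\beta=\gamma$, which the assumption on $p$ allows. Add $\sqrt{1-\gamma^2}\,\theta(p)$ to $f$. This does not change $f$ on $\calC$, and it shifts the observations by a known vector. The gradient is now a unit vector, and the sine of its angle with $e_p$ is $\gamma$. Assumption~\ref{asm} holds with $V_t$ the span of this vector and $\Pi_t=e_pe_p^\top$.

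In each family, some fixed $v$ attains the bound that holds on average.
\end{proof}

\subsection{Corollary~\ref{cor:private}}\label{app:private}

\begin{proof}
The gradient of $\calL(\cdot;D)$ at a given point has sensitivity $2L/n$. So a round with noise level $\sigma$ is $2L^2/(n^2\sigma^2)$-zCDP, and everything else is post-processing. This argument does not use Assumption~\ref{asm}.

(a) Each round is $(\rho/T)$-zCDP. The regret bound is Theorem~\ref{thm:main} with $\Sigma_T\le2kL^2T^2/(\rho n^2)$.

(b) Let $\alpha_*=\sqrt{k/\rho}/n$. If $\alpha_*\ge1$, output any fixed point of $\calC$. Otherwise put
\[
T=\big\lceil c_0k\ln^2(e+\rho n^2/k^2)\big\rceil,\qquad N=\lceil\log_4(1/\alpha_*)\rceil .
\]
For $i=1,\dots,N$, run the procedure of Corollary~\ref{cor:fast} for $T$ rounds with
\[
\sigma^2=\frac{2^{i+1}L^2T}{\rho n^2},\qquad \alpha=\alpha_i:=\gamma+2^{(i+1)/2}\alpha_* .
\]
Stop at the first success and output its $\bar\theta$. If all attempts fail, output any fixed point of $\calC$.

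Attempt $i$ is $2^{-i}\rho$-zCDP, so the whole algorithm is $\rho$-zCDP. The hypotheses of Corollary~\ref{cor:fast} hold, since $k\sigma^2/(\alpha_i^2L^2)\le T$ and $1/(\alpha_i^2k)\le\rho n^2/k^2$. Attempt $i$ is therefore reached with probability at most $4^{1-i}$. The expected number of rounds is at most $4T/3$, which is $O(k\log^2(e+\epsilon n/k))$ because $\rho\le\epsilon^2$. The expected excess risk is at most
\[
\sum_{i=1}^N4^{1-i}\,O(\alpha_iLC)+4^{-N}LC=O\big((\alpha_*+\gamma)LC\big).\qedhere
\]
\end{proof}

\subsection{Theorem~\ref{thm:unconstrained}}\label{app:unconstrained}

\begin{proof}
Draw $A\in\R^{p\times m}$ with independent $\mathcal N(0,1/m)$ entries. Run the algorithm of Corollary~\ref{cor:private}(b) on the losses $x\mapsto\ell(Ax;d_i)$ over the ball of radius $2R$ in $\R^m$. Use rank parameter $m$, $\Pi_t=I_m$, $\gamma=0$ and Lipschitz constant $3L/2$, and clip each individual gradient $A^\top\nabla\ell(Ax;d_i)$ to norm $3L/2$. Output $A$ times the result. The clipping bounds the sensitivity, so the algorithm is private for every $A$.

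Let $V$ be the range of $M$, and let $u\perp V$. The subgradient inequality gives $\calL(\theta+u;D)\ge\calL(\theta;D)$ for all $\theta$, and the same holds for $-u$. So $\calL(\cdot;D)$ is constant in the direction $u$. The convex functions $t\mapsto\ell(\theta+tu;d_i)$ thus have a constant sum, and each of them is affine, with slope $\langle\nabla\ell(\theta;d_i),u\rangle$. This slope does not depend on $\theta$, because $|\ell(\theta+tu;d_i)-\ell(tu;d_i)|\le L\|\theta\|$ for all $t$. Hence all gradients of $\ell(\cdot;d_i)$ lie in the subspace
\[
W_i=V+\mathrm{span}\{\nabla\ell(0;d_i)\},\qquad \dim W_i\le k+1 .
\]

For $r\le m$, the singular values of an $m\times r$ standard Gaussian matrix lie within $\sqrt r+t$ of $\sqrt m$, except with probability at most $2e^{-t^2/2}$ \cite[Theorem II.13]{DS}. Take $t=\sqrt m/4$ and a union bound over $i$. With probability at least $1-\beta$,
\[
\tfrac12\|g\|\le\|A^\top g\|\le\tfrac32\|g\|\qquad\text{for all }i\text{ and all }g\in W_i .
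\]
On this event no gradient is ever clipped. Moreover, the map $MA:\R^m\to V$ has a right inverse of norm at most $2$. So there is an $x^*$ with $\|x^*\|\le2R$ and $MAx^*=M\theta^*$, and it satisfies $\calL(Ax^*;D)=\calL(\theta^*;D)$. The theorem now follows from Corollary~\ref{cor:private}(b).
\end{proof}

\end{document}
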